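# Local Convexity Determines the Cost of Optimizing Margins Explicitly

Claude

*Autonomous unpublished manuscript*

**Abstract.** Margin bounds suggest choosing a convex combination of classifiers by minimizing the sample average of a non-convex cost function of the margin. We determine the running time that this requires, for general cost functions and general approximation guarantees. The answer depends on one length: the largest $r$ for which the guarantee satisfies a form of Jensen's inequality on intervals of length $r$. For a base class $H$, guessing a small committee and solving a linear program meets the guarantee in time $|H|^{\tilde O(1/r^2)}$. Conversely, when the inequality fails at length $r$ by a fixed amount, an algorithm with a substantially smaller exponent would give a corresponding improvement on exhaustive search for constraint satisfaction. Two consequences hold unless 3SAT on $k$ clauses can be solved in time $2^{k^{1-\Omega(1)}}$. First, the exponent needed to bring the training error within a factor $A$ of the best error at margin $\theta$ is $(A\theta)^{-2+o(1)}$. Second, for the cost function of the DOOM algorithm, the best single base classifier is within a factor 6 of the optimum, and any better factor needs exponent $\theta^{-2+o(1)}$.

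**Keywords:** voting methods, margins analysis, non-convex cost functions, hardness of approximation

## 1. Introduction

A voting method predicts with the sign of a function $f$ in $\operatorname{co}(H)$, the set of convex combinations of classifiers from a base class $H$. Its error can be bounded in terms of the margins $yf(x)$ on the training sample (Schapire et al., 1998), and for finite $H$ the bound for a single margin threshold is now tight (Larsen & Schalburg, 2025).

Mason, Bartlett and Baxter (2000) asked which cost functions of the margin are suitable for choosing $f$. They gave a sufficient condition for a cost function to yield an error bound. They also observed that the resulting optimization problem is NP-hard, and proposed a heuristic for it, called DOOM. This leaves the computational half of their question: which cost functions can an algorithm compete with, and in how much time?

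Convex cost functions can be minimized efficiently, but a few examples with very negative margins can dominate them (Long & Servedio, 2010). If some combination has margin above $\theta$ on all but a fraction $\eta$ of the data, the hinge loss guarantees only an error of order $\eta/\theta$, and other convex costs do no better (Ben-David et al., 2012). At the other extreme, one can search through all combinations of about $1/\theta^2$ classifiers. The closest earlier result concerns this extreme. It is stated for base functions with values in $[-1,1]$ and weights in the unit ball of $l_1$.

**Theorem 1** (*Diakonikolas, Kane and Manurangsi* (2020))**.** *For every fixed $\nu\in(0,1)$, weights whose error at margin $(1-\nu)\theta$ is at most $1.5$ times the best error at margin $\theta$, plus $\epsilon$, can be found in time $|H|^{O(1/\theta^2)}\operatorname{poly}(1/\epsilon)$. Under the randomized Gap Exponential Time Hypothesis, there is a $\nu>0$ for which the exponent cannot be reduced to $o(1/\theta^2)$.*

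This lower bound applies to step functions and to ratios below 2. Euclidean margins have been studied by Ben-David and Simon (2000), Birnbaum and Shalev-Shwartz (2012), and Diakonikolas, Kane and Manurangsi (2019). The last of these papers obtains ratio $A$ in time exponential in $(A\theta)^{-2}$, with a nearly matching lower bound for constant $A$.

In this paper we treat general cost functions, and all running times between the two extremes. We show that one method, a local convex relaxation followed by random rounding, is essentially optimal throughout. The result is similar in form to that of Raghavendra (2008) for constraint satisfaction, although the proof is different.

The next section defines the relevant notion of local convexity and states the main theorems. Section 3 gives the algorithm, and Section 4 constructs the hard instances. Section 5 applies the theorems to particular cost functions, including that of DOOM. Section 6 discusses what remains open.

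## 2. Theory

Throughout, $H$ is a finite set of $\{-1,1\}$-valued classifiers that includes the two constants. It is given by its values on a sample $S$ of $m$ labelled examples. A *cost function* is a non-increasing, piecewise linear function on $[-1,1]$ with rational data. Jumps are allowed, except at $\pm1$. All numerical parameters are rational.

We measure the output of an algorithm with one cost function, $\ell:[-1,1]\to[0,1]$, and its competitors with another, $C:[-1,1]\to[0,B]$, where $B\ge1$. An algorithm *achieves $(\ell,C)$ to accuracy $\epsilon$* if, for every $H$ and $S$, with probability at least $0.9$ it returns $\hat f\in\operatorname{co}(H)$ satisfying

$$\mathbf E_S[\ell(y\hat f(x))]\le\min_{f\in\operatorname{co}(H)}\mathbf E_S[C(yf(x))]+\epsilon .$$

(The minimum is read as an infimum if it is not attained.) The choice $C=\ell$ gives additive approximation, and $C=A\ell$ gives approximation within a factor $A$. The choice $\ell(t)=\mathbf 1[t\le0]$ asks for a training error no larger than the best cost.

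A *rounding* is a finite list $R=(a_0,\dots,a_q)$ of nonnegative numbers with sum at most 1. It replaces $f$ by

$$a_0Z_0+a_1f+\sum_{j\ge2}a_jh_j ,$$

where $Z_0$ is a uniform random sign and the $h_j$ are drawn independently according to the weights of $f$. The result is in $\operatorname{co}(H)$, since unused weight can be split between the two constants. An example on which $f$ has margin $t$ then has expected cost

$$\ell_R(t)=\mathbf E\,\ell\Big(a_0Z_0+a_1t+\sum_{j\ge2}a_jZ_j\Big),$$

where $Z_2,\dots,Z_q$ are independent signs with mean $t$. For a distribution $\rho$ on roundings, let $\ell_\rho=\mathbf E_{R\sim\rho}\,\ell_R$.

**Definition 2.** For $0<r\le 2$, the pair $(\ell,C)$ is *$r$-convex* if there is a distribution $\rho$ on roundings such that

$$\ell_\rho(\mathbf ET)\le\mathbf E\,C(T)$$

for every random variable $T$ with values in a subinterval of $[-1,1]$ of length at most $r$.

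For example, if $C$ is convex and $\ell\le C$, the rounding that leaves $f$ unchanged shows that the pair is 2-convex. If $\ell$ is $L$-Lipschitz, the same rounding shows that $(\ell,\ell+\epsilon)$ is $(\epsilon/L)$-convex.

When $\ell$ is continuous, a monotone coupling of the signs shows that all the $\ell_R$ share its Lipschitz constant. Hence $\rho$ can be replaced, at arbitrarily small loss, by a rational distribution with finite support. We therefore assume that $\rho$ can be sampled.

**Theorem 3.** *If $(\ell,C)$ is $r$-convex, then for every $\epsilon\in(0,1)$ it can be achieved to accuracy $\epsilon$ in time $|H|^N\operatorname{poly}(m,|H|)$, where*

$$N=\left\lceil\frac{32}{r^2}\ln\frac{40B}{r\epsilon}\right\rceil .$$

The converse is a reduction from the following problem, which we call GapCSP. An instance has $k$ constraints, each on two variables, over an alphabet of size $n\ge2$. Each variable occurs in a bounded number of constraints. The instance is promised to be either satisfiable or *far*, meaning that every assignment violates a fixed positive fraction of the constraints. The task is to decide which.

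Dinur (2007) reduces 3SAT with $k_0$ clauses, in polynomial time, to GapCSP with constant $n$ and $k=k_0\log^{O(1)}k_0$. We fix the degree bound and the gap to be those of her reduction. Exhaustive search solves GapCSP in time $n^{O(k)}$.

In what follows, $c$ and $\epsilon_*$ are positive absolute constants, $0<\epsilon\le\epsilon_*$, and

$$\Lambda=\left\lceil\frac1\epsilon\ln\frac{B}{\epsilon r}\right\rceil,\qquad C^\epsilon(t)=(1+\epsilon)\,C((1-\epsilon)t)+6\epsilon .$$

The following theorem is the main result of the paper.

**Theorem 4.** *Let $\ell$ and $C$ be continuous, and suppose that $(\ell,C^\epsilon)$ is not $r$-convex. If $(\ell,C)$ can be achieved to accuracy $\epsilon$ in time $O((m|H|)^N)$, where $N\ge1$, then GapCSP with $k\ge r^{-6}$ can be solved in randomized time*

$$O\big(n^{\,k\cdot Nr^2\Lambda^c}\big).$$

So an exponent $N$ that falls below $r^{-2}\Lambda^{-c}$ by some factor reduces the exponent of exhaustive search by the same factor. Neither theorem has an exponent that depends on the slopes of $\ell$ or $C$, and both depend on $B$ only through its logarithm. This is what allows us to treat large approximation ratios.

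We derive Theorem 4 from an explicit reduction. An *$r$-mixture* is a finite rational mixture of laws on $[-1,1]$, each supported on at most two points at distance at most $r$. Draw a component, let $t$ be its mean, and let $T$ be drawn from it. The next theorem says that it is hard to tell whether the margins can be distributed like $T$, or only like a rounding of $t$.

**Theorem 5.** *Let $r\le\Lambda^{-43}$ and $0<\nu\le\epsilon$. Given an $r$-mixture and an instance of GapCSP with $k\ge r^{-6}$, a randomized algorithm produces $H$ and $S$ such that the following holds with probability at least $0.9$.*

*(a) If the instance is satisfiable, some $f\in\operatorname{co}(H)$ has*
$$\mathbf E_S[C(yf(x))]\le(1+\epsilon)\,\mathbf E\,C((1-\epsilon)T-\nu)+\epsilon .$$

*(b) If the instance is far, every $f\in\operatorname{co}(H)$ has*
$$\mathbf E_S[\ell(yf(x))]\ge\inf_R\mathbf E\,\ell_R(t)-\epsilon .$$

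*The running time is $n^{kr^2\Lambda^{O(1)}}$ times a polynomial in $1/\nu$ and the description length of the mixture and parameters.*

**Proof of Theorem 4:** If $r>\Lambda^{-43}$, exhaustive search gives the conclusion, so assume otherwise.

The minimum of $\mathbf E\,C^\epsilon(T)$ over laws on an interval with a given mean is attained at a law on at most two points. So for every $\rho$, some such law of diameter at most $r$ has $\ell_\rho(\mathbf ET)-\mathbf E\,C^\epsilon(T)>0$. The functions $\ell_\rho$ and $C^\epsilon$ are uniformly Lipschitz. Hence there is one finite set of rational two-point laws, of diameter at most $r$, in which every $\rho$ has a law that makes this difference exceed $-\epsilon/2$.

The minimax theorem, followed by rational approximation of the mixing weights, gives an $r$-mixture with

$$\inf_R\mathbf E\,\ell_R(t)\ge\mathbf E\,C^\epsilon(T)-\epsilon .$$

Apply Theorem 5, with $\nu$ so small that a shift by $\nu$ changes $(1+\epsilon)C$ by at most $\epsilon$. On a satisfiable instance, the assumed algorithm returns a function with average $\ell$-cost at most $\mathbf E\,C^\epsilon(T)-3\epsilon$. On a far instance, every function has average $\ell$-cost at least $\mathbf E\,C^\epsilon(T)-2\epsilon$. Evaluating the output therefore decides the instance with probability at least $0.8$. $\square$

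## 3. Algorithm

We now prove Theorem 3. A random committee drawn from $f$ approximates the margins of $f$, as in the proofs of Schapire et al. (1998) and Mason et al. (2000). We use the committee to select a convex cost for each example. Combining a guessed sample with a convex program is a familiar device (Arora, Karger, & Karpinski, 1999; Barman, 2015).

### 3.1. *A convex cost for each vote*

Fix $z\in[-1,1]$ and let $I=[z-r/2,z+r/2]\cap[-1,1]$. For $t\in I$, let $\hat C(t)$ be the infimum of $\mathbf E\,C(T)$ over variables with values in $I$ and mean $t$. Then $\hat C$ is convex, and $\ell_\rho\le\hat C\le C$ on $I$.

Obtain $I'$ from $I$ by removing length $r/4$ from each end that is not $\pm1$. For $t\in[-1,1]$, let $t'$ be the nearest point of $I'$, and put

$$G_z(t)=\hat C(t')+\frac{4B}{r}|t-t'| .$$

Each chord of $\hat C$ over a removed piece has slope at most $4B/r$ in absolute value. It follows that $G_z$ is convex and that $G_z\ge\hat C$ on $I$. Outside $I$ we have $G_z\ge B\ge1$. Thus $G_z$ is a continuous, convex, piecewise linear function with

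$$\ell_\rho\le G_z\le 10B/r,\qquad\text{and}\qquad G_z(t)\le C(t)\ \text{ if }|t-z|\le r/4. \tag{1}$$

### 3.2. *Optimizing the weights*

For each average $g$ of $N$ members of $H$, minimize $\mathbf E_S[G_{yg(x)}(yf(x))]$ over $f\in\operatorname{co}(H)$. This is a linear program. Keep the solution $f_0$ with the smallest value.

Let $f$ be any competitor, and form $g$ from $N$ independent draws according to its weights. By Hoeffding's inequality, each example has $|g(x)-f(x)|>r/4$ with probability at most $2e^{-Nr^2/32}\le r\epsilon/(20B)$. By (1), some $g$ gives a program of value at most $\mathbf E_S[C(yf(x))]+\epsilon/2$. Again by (1), this bounds $\mathbf E_S[\ell_\rho(yf_0(x))]$, which is the expected cost of rounding $f_0$ according to $\rho$.

By Markov's inequality, with probability $0.9$ the best of $O(1/\epsilon)$ independent roundings exceeds this expectation by at most $\epsilon/2$. This proves Theorem 3. $\square$

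## 4. Hard instances

This section proves Theorem 5. The weights of a combination will describe measures on the labels of about $r^{-2}$ blocks. Spreading the margins from $t$ to $T$ will require these measures to have heavy atoms. On a far instance, heavy atoms force the measures to be inconsistent. Inconsistency in turn adds symmetric noise that hides any gain.

Encoding labels by weights goes back to Arora et al. (1997). Random signed sums of tests were used by Guruswami and Raghavendra (2009) and by Diakonikolas et al. (2020).

Set $\delta=\Lambda^{-3}$ and $J=\Lambda^{40}$. Let $M$ be the largest power of 4 not exceeding $(\epsilon/(10J\Lambda r))^2$, and let $\kappa=1/(\Lambda\sqrt M)$. Then

$$r^{-2}\Lambda^{-85}\le M\le r^{-2},\qquad k\ge M^3,\qquad \kappa\ge10Jr/\epsilon. \tag{2}$$

Let $\eta_0=\epsilon/(8B)$. A *density* is a number $(1+\epsilon/4)^{-j}$, with $j\ge0$ an integer, that is at least $\eta_0$. There are $O(\Lambda)$ densities. Finally, let $\omega_0=\delta^3\eta_0/12$ and $K=\lceil24M/(\delta\omega_0)\rceil$, so that $\log K=O(\Lambda)$.

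All implied constants are absolute. We take $\epsilon_*$ sufficiently small, which makes $\Lambda\ge1/\epsilon$ sufficiently large.

### 4.1. *A code that separates small sets*

Let $U=\mathbb F_2^M$.

**Lemma 6.** *There are a binary space $V$ of dimension between $\Lambda^3$ and $\Lambda^{O(1)}$ and linear maps $\pi_1,\dots,\pi_M:U\to V$, with $u_i$ as the first coordinate of $\pi_i(u)$, that have the following property. For every finite binary space $U'$ and every $A\subseteq U\otimes U'$ with $|A|\le K$,*

$$\mathbf E_i|\pi_iA|\ge(1-\delta)|A|,$$

*where $i$ is uniform and $\pi_i$ acts on the first factor.*

**Proof:** We use Theorem 3.3 of Guruswami, Umans and Vadhan (2009), with their parameter $h$ equal to 2. Let $F$ be a finite field and $E$ an irreducible polynomial of degree $e$ over $F$. For a polynomial $P$ of degree less than $e$, put

$$\Gamma_x(P)=\big((P^{2^j}\bmod E)(x)\big)_{0\le j<s}.$$

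The theorem states that every set $A$ of at most $2^s$ such polynomials satisfies

$$\sum_{x\in F}(|A|-|\Gamma_xA|)\le(e-1)s|A|.$$

Take $s=\lceil\log_2K\rceil$, $|F|=2^{s/\delta}$ and $e=\lceil\delta M/s\rceil$. Embed $U$ linearly in the polynomials of degree less than $e$, choose distinct $x_1,\dots,x_M\in F$, and set $\pi_i(u)=(u_i,\Gamma_{x_i}(u))$. These maps are linear over $\mathbb F_2$. Since $(e-1)s\le\delta M$, every set $A$ of at most $K$ polynomials has $\mathbf E_i|\Gamma_{x_i}A|\ge(1-\delta)|A|$.

An element of $U\otimes U'$ is a tuple $(P_1,P_2,\dots)$ of polynomials. Since $|F|\ge K^2$, some choice of coefficients $\alpha_q\in F$ makes the map to $\sum_q\alpha_qP_q$ injective on $A$. In characteristic two, $\Gamma_x(\sum_q\alpha_qP_q)$ is determined by the values $\Gamma_x(P_q)$. The bound for the image of $A$ therefore implies the bound for $A$. $\square$

Let $\mu$ be a nonnegative measure on $U\otimes U'$, with total mass $|\mu|$. In each fiber of $\pi_i$, select a point of largest mass. Call the other points of the fiber *shadowed*.

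**Lemma 7.** *Suppose $|\mu|\le3M$ and $\omega\ge\omega_0$. The total mass of the shadowed points in fibers of mass at least $\omega/8$, averaged over $i$, is at most $2\delta|\mu|$.*

**Proof:** Assume $\mu\neq0$, and put $u=|\mu|/K$. Split $\mu$ into $\mu^+$, carried by the at most $K$ points of mass at least $u$, and the remainder $\mu^-$.

With $A_v=\{\sigma:\mu^+(\sigma)>v\}$, the shadowed mass of $\mu^+$ is $\int_0^\infty(|A_v|-|\pi_iA_v|)\,dv$. Its average is at most $\delta|\mu^+|$.

The vector $\mu^-/u$ has entries in $[0,1]$ and sum at most $K$. It is therefore a convex combination of indicators of sets $A$ with $|A|\le K$. At most $8|\mu|/\omega$ fibers have mass at least $\omega/8$, and they contain at most $8|\mu|/\omega+|A|-|\pi_iA|$ points of $A$. So on average their $\mu^-$-mass is at most

$$8u|\mu|/\omega+\delta|\mu^-|\le\delta|\mu|+\delta|\mu^-|.\qquad\square$$

### 4.2. *Blocks and labels*

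An *incidence* is a constraint together with one of its variables. Divide the variables greedily into $M$ columns, each with $O(k/M)$ incidences. For each pair of columns, possibly equal, distribute the constraints joining them evenly among $M$ rows. The cell $(i,j)$ consists of the incidences whose constraint is in row $i$ and whose variable is in column $j$. It has $O(k/M^2+M)=O(k/M^2)$ members.

Store one alphabet symbol per incidence in an array $z\in U\otimes U\otimes U\otimes\mathbb F_2^q$, with cell $(i,j)$ occupying the line $z[i,j,\cdot]$. It suffices to take $q=O(k\log n/M^3)$.

There are three families of $M$ *blocks*: rows $i$, columns $j$, and *anchors* $l$. The intended label of a block is obtained by applying $\pi_i$, $\pi_j$ or $\pi_l$ to the first, second or third factor of $z$, respectively. Three-fold products are used in a similar way in the testing of codes (Ben-Sasson & Sudan, 2006).

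An element of $V\otimes U\otimes U\otimes\mathbb F_2^q$ displays, in the first coordinate of $V$, symbols for all the cells of a row. We allow it as a label of that row if these symbols satisfy the row's constraints. Similarly, we allow a column label if it gives each variable of the column a single valid symbol. All anchor labels are allowed. Writing $\Sigma$ for the set of anchor labels, every block has at most $|\Sigma|$ labels, and

$$\Lambda^3M^2\le\log_2|\Sigma|\le\Lambda^{O(1)}kr^2\log n. \tag{3}$$

Let $b,b'$ be blocks in different families. A label of $b$ has an *overlap value* with $b'$, obtained by applying the map of $b'$ in the corresponding factor. Labels of $b$ and $b'$ *agree* if their overlap values are equal. Applying the map of a block from the remaining family gives a *triple value*. Maps on different factors commute, and Lemma 7 applies to each factor.

A satisfying assignment gives labels that all agree. Conversely, suppose that labels are given for some rows and columns, and read an assignment from the columns. It satisfies every constraint whose cells belong to agreeing pairs. So on a far instance, a fixed positive fraction of the pairs $(i,j)$ must lack a label or disagree.

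Now give each block $b$ a nonnegative measure $\mu_b$ on its labels. Let $\mu_{bb'}$ be the induced measure on overlap values with $b'$. Fix $\omega\ge\omega_0$. Call a value $o$ *discordant* for $(b,b')$ if

$$\mu_{bb'}(o)\ge\omega/4\qquad\text{and}\qquad\mu_{b'b}(o)<\mu_{bb'}(o)/2.$$

The total $\mu_{bb'}$-mass of such values, denoted $\Delta(b,b')$, satisfies

$$\Delta(b,b')\le\min\Big\{|\mu_b|,\ \frac{16}{\omega}\|\mu_{bb'}-\mu_{b'b}\|_2^2\Big\}. \tag{4}$$

Let $\Delta$ be its average over ordered pairs of blocks from different families.

**Lemma 8.** *Suppose the instance is far and the $3M$ measures have average mass 1. Then*

$$\mathbf E_l\,\mu_l\{\sigma:\mu_l(\sigma)\ge\omega\}=O(\delta+\Delta).$$

**Proof:** Consider tuples $(l,\sigma,i,j)$ with $\mu_l(\sigma)\ge\omega$, each with weight $\mu_l(\sigma)/M^3$. Their total weight is the quantity to be bounded. Let $X$ be the selected heaviest label of row $i$ that agrees with $\sigma$, if there is one. Define $Y$ in the same way for column $j$. We discard tuples in four steps.

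(i) Let $o$ be the overlap value of $\sigma$ with row $i$. Discard the tuple if $o$ is discordant for $(l,i)$. Do the same for the column. This removes weight $O(\Delta)$. For the remaining tuples, $\mu_{il}(o)\ge\mu_{li}(o)/2\ge\omega/2$.

(ii) Discard the tuple if $\mu_i(X)<\mu_{il}(o)/2$. In that case the fiber over $o$ has shadowed mass at least $\mu_{li}(o)/4$. Do the same for the column. By Lemma 7, this removes weight $O(\delta)$.

For the remaining tuples, $\mu_i(X)\ge\mu_{li}(o)/4\ge\omega/4$. For fixed $l,i,j$, the label $X$ determines $o$. So the remaining $\sigma$ that lead to a given $X$ have total $\mu_l$-mass at most $4\mu_i(X)$. The same statements hold for $Y$.

(iii) Let $o_X$ be the overlap value of $X$ with column $j$, and $o_Y$ that of $Y$ with row $i$. Discard the tuple if $o_Y$ is discordant for $(j,i)$. This removes weight $O(\Delta)$.

Both $o_X$ and $o_Y$ now have $\mu_{ij}$-mass at least $\omega/8$. For fixed $l,i,j$, the remaining $\sigma$ induce measures on $o_X$ and $o_Y$ bounded by $4\mu_{ij}$ and $8\mu_{ij}$ respectively.

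(iv) Discard the tuple if $o_X$ or $o_Y$ is shadowed for the measure $\mu_{ij}$ and the map $\pi_l$. Averaging over $l$ and using Lemma 7, this removes weight $O(\delta)$.

In a surviving tuple, $o_X$ and $o_Y$ both have the triple value of $\sigma$, and neither is shadowed. Hence they are equal, and $X$ agrees with $Y$. For fixed $(l,\sigma)$, the label $X$ depends only on $i$, and $Y$ only on $j$. As the instance is far, a fixed positive fraction of the pairs $(i,j)$ must have been discarded. The total weight is therefore $O(\delta+\Delta)$. $\square$

### 4.3. *Tests and signals*

For each density $\eta$, take a separate index set $\mathcal T_\eta$ of size $\lceil6\ln|\Sigma|/(\delta^2\eta)\rceil$, and let $\mathcal T$ be their union. For each anchor $l$, each $\tau\in\mathcal T_\eta$ and each $\sigma\in\Sigma$, draw an independent bit $\phi_{l\tau}(\sigma)$ with mean $\eta$.

**Lemma 9.** *With probability at least $0.99$, the following holds for all $l$ and $\eta$, where $\tau$ is uniform in $\mathcal T_\eta$ and $\omega=\delta^3\eta/12$. Every label has $\mathbf E_\tau\phi_{l\tau}(\sigma)\le(1+\delta)\eta$, and every nonnegative measure $\mu$ on $\Sigma$ has*

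$$\mathbf E_\tau|\langle\mu,\phi_{l\tau}-\eta\rangle|\le\eta\min\big\{3|\mu|,\ \delta|\mu|+3\delta+3\mu\{\sigma:\mu(\sigma)\ge\omega\}\big\}.$$

**Proof:** Fix $l$ and $\eta$, and let $Q=|\mathcal T_\eta|$. Call $\sigma$ *aligned* with a sign vector $s$ if $\mathbf E_\tau[s_\tau(\phi_{l\tau}(\sigma)-\eta)]>\delta\eta$. By Bernstein's inequality this has probability at most $e^{-\delta^2\eta Q/3}$, independently for different labels.

Except with probability $1/|\Sigma|$, no label is aligned with the all-ones vector. This gives the first claim, and also $\mathbf E_\tau|\phi_{l\tau}(\sigma)-\eta|\le3\eta$.

The probability that some $s$ has $K'=\lceil12/(\delta^2\eta)\rceil$ aligned labels is at most

$$2^Q\big(|\Sigma|e^{-\delta^2\eta Q/3}\big)^{K'}\le2^Qe^{-2Q}\le1/|\Sigma|.$$

Otherwise, choose $s_\tau$ to be the sign of $\langle\mu,\phi_{l\tau}-\eta\rangle$. Labels that are not aligned contribute at most $\delta\eta|\mu|$. The others contribute at most $3\eta$ times their mass, and those of mass below $\omega$ have total mass at most $(K'-1)\omega\le\delta$. A union bound over $l$ and $\eta$, using (3), completes the proof. $\square$

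Assume from now on that this event holds. Let $e_1,\dots,e_M$ be the rows of a Hadamard matrix, with columns indexed by the anchors. Let $\mathcal G$ be a list of independent uniform vectors in $\{-1,1\}^{\mathcal T}$, whose length is fixed in Section 4.5.

We consider nonnegative vectors $w$ with one coordinate for each block and label $(b,\sigma)$, and one for each pair $(i,g)\in\{1,\dots,M\}\times\mathcal G$. Write

$$\mu_b(\sigma)=Mw(b,\sigma),\qquad W=\frac1{3M}\sum_b|\mu_b|,\qquad x_{l\tau}=\frac1\kappa\sum_{i,g}w(i,g)\,e_i(l)\,g_\tau .$$

The quantity $x_{l\tau}$ is meant to copy $\langle\mu_l,\phi_{l\tau}-\eta\rangle$. The original affects a vote with strength $1/M$, whereas the copy does so with strength $\kappa$, which is about $1/\sqrt M$. This is the source of the exponent 2 in Theorem 4. We denote the copying error by

$$\operatorname{err}_{l\tau}=\langle\mu_l,\phi_{l\tau}-\eta\rangle-x_{l\tau}.$$

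A *test* is a random vector $\xi$ of one of two equally likely kinds. Unspecified entries are zero.

*Consistency test.* Choose two families and a cyclic shift uniformly, and use the shift to match their blocks. For each matched pair $(b,b')$, choose an independent uniform sign $\psi(o)$ for each overlap value $o$. A label with overlap value $o$ gets entry $\psi(o)$ in $b$ and entry $-\psi(o)$ in $b'$. Given the matching, $\langle w,\xi\rangle$ is a sum with independent uniform signs and variance

$$M^{-1}\,\mathbf E_{(b,b')\text{ matched}}\|\mu_{bb'}-\mu_{b'b}\|_2^2. \tag{5}$$

*Copy test.* Choose a density $\eta$, an index $\tau\in\mathcal T_\eta$ and $\zeta\in\{-1,1\}^M$ uniformly. Give $(l,\sigma)$ the entry $\Lambda^{-2}\zeta_l(\phi_{l\tau}(\sigma)-\eta)$, and give $(i,g)$ the entry $-\kappa\langle\zeta,e_i\rangle g_\tau$. Then $\langle w,\xi\rangle=\Lambda^{-2}M^{-1}\sum_l\zeta_l\operatorname{err}_{l\tau}$, whose variance given $\tau$ is

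$$\Lambda^{-4}M^{-1}\,\mathbf E_l\operatorname{err}_{l\tau}^2. \tag{6}$$

If $\kappa|\langle\zeta,e_i\rangle|>1$ for some $i$, replace $\xi$ by zero. This has probability at most $2Me^{-\Lambda^2/2}\le1/16$.

Tests have entries in $[-1,1]$, and $\xi$ has the same distribution as $-\xi$.

Next consider a component of the mixture. Say that it takes the value $t^-$ with probability $p$, and otherwise the value $t^+=t^-+d$, where $0\le d\le r$. We associate with it a random *signal* $\gamma$.

If $p\ge1/(1+\epsilon)$, let $\gamma=0$. Otherwise let $\eta$ be the smallest density that is at least $(1+\epsilon/4)p$. Then

$$\eta-p\ge\epsilon\eta/5,\qquad(1+\delta)\eta\le(1+\epsilon)p+2\eta_0. \tag{7}$$

Put $\beta=10J(1-\epsilon)d/(\epsilon\kappa)$, which is in $[0,1]$ by (2). Choose $l$ and $\tau\in\mathcal T_\eta$ uniformly. Give every $(b,\sigma)$ the entry $-\beta\kappa(\eta-p)/3$, and give $(i,g)$ the entry $-\beta e_i(l)g_\tau$. The entries are in $[-1,1]$, and

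$$\langle w,\gamma\rangle=-\beta\kappa\big((\eta-p)W+x_{l\tau}\big). \tag{8}$$

**Lemma 10.** *Suppose the instance is far. For every $w\ge0$ there is a $\lambda\ge0$ such that $\Pr[|\langle w,\xi\rangle|\ge\lambda]\ge\delta^2$ and, for every component,*

$$\Pr[\langle w,\gamma\rangle>\lambda/\delta^4]\le\epsilon/10 .$$

**Proof:** Let $\lambda$ be the largest number with the first property, so that $\Pr[|\langle w,\xi\rangle|>\lambda]<\delta^2$. Put $u=\lambda/\kappa$.

Call a matching or an index $\tau$ *bad* if the variance in (5) or (6) exceeds $4\lambda^2$. By the Paley–Zygmund inequality, a sum with independent uniform signs reaches half its standard deviation in absolute value with probability at least $3/16$. A bad choice therefore gives $|\langle w,\xi\rangle|>\lambda$ with probability at least $1/8$. So within each pair of families, and within each $\mathcal T_\eta$, the fraction of bad choices is $O(\Lambda\delta^2)\le\delta$. The other choices satisfy

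$$\mathbf E_{\text{matched}}\|\mu_{bb'}-\mu_{b'b}\|_2^2\le u^2,\qquad \mathbf E_l\operatorname{err}_{l\tau}^2\le4\Lambda^2u^2. \tag{9}$$

Fix a component with nonzero signal. By (9) and Markov's inequality, $|\operatorname{err}_{l\tau}|\le u/\delta$ except with probability $2\delta$. In that case, (7) and (8) give

$$\langle w,\gamma\rangle/\kappa\le u/\delta+\big(|\langle\mu_l,\phi_{l\tau}-\eta\rangle|-\epsilon\eta W/5\big)_+. \tag{10}$$

Suppose first that $u\ge\delta^2\eta W$. Lemma 9 bounds the mean of $|\langle\mu_l,\phi_{l\tau}-\eta\rangle|$ by $9\eta W\le9u/\delta^2$. Except with probability $\delta$, the right side of (10) is then at most $10u/\delta^3\le u/\delta^4$.

Now suppose that $u<\delta^2\eta W$. Rescale $w$ so that $W=1$, and take $\omega=\delta^3\eta/12$. Each block meets at most a fraction $\delta$ of its partners in bad matchings. So (4) and (9) give

$$\Delta\le\delta+16u^2/\omega=O(\delta).$$

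By Lemmas 8 and 9, the mean of $|\langle\mu_l,\phi_{l\tau}-\eta\rangle|$ is $O(\delta\eta)$. The last term of (10) therefore vanishes except with probability $O(\delta/\epsilon)$.

Since $\delta\le\epsilon^3$, the total exceptional probability is at most $\epsilon/10$ in both cases. $\square$

### 4.4. *The base classifiers and the sample*

Let $D=\lceil32B/(\epsilon\nu^2)\rceil$. Besides the constants, $H$ contains $D$ *voters* and $J$ *groups*. Each group has $D$ classifiers for each coordinate of $w$. These non-constant classifiers are the coordinates of the input $x$.

To draw an example, choose a uniform label $y$. Independently of $y$, generate the margins $yh(x)$ as follows.

1. Draw a component of the mixture, with mean $t$. Give the voters independent signs with mean $t$.
2. Choose one group uniformly and assign it a signal for this component. Assign independent tests to the other groups.
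3. Give each classifier in a group an independent sign, with mean equal to half the corresponding entry of the vector assigned to the group.

Call this distribution $P$. Let $S$ consist of $m$ independent examples, where $m$ is a sufficiently large multiple of $|H|B^2/\epsilon^2$.

It suffices to prove (a) and (b) for $P$, with final term $\epsilon/2$. For (a), the passage to $S$ is Hoeffding's inequality. For (b), write $\ell=\int_0^1\mathbf 1[\ell>v]\,dv$. Each set $\{\ell(yf(x))>v\}$ is a halfspace in the vector of base margins, so uniform convergence for halfspaces in dimension $|H|$ applies.

### 4.5. *Satisfiable instances*

Fix agreeing labels $\sigma_b$, independently of the random choices above. Let each $\mu_b$ be the unit mass at $\sigma_b$. Then $W=1$, and every consistency test has value zero.

For $\tau\in\mathcal T_\eta$, put $v_\tau(l)=\phi_{l\tau}(\sigma_l)-\eta$. Let $c_{i\tau}=\kappa\langle e_i,v_\tau\rangle$ if this number is in $[-1,1]$, and let $c_{i\tau}=0$ otherwise. Call $\tau$ *irregular* if the second case occurs for some $i$. This has probability at most $2Me^{-2\Lambda^2}$. By Markov's inequality, with probability $0.99$ the irregular fraction of every $\mathcal T_\eta$ is at most $e^{-\Lambda^2}$.

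Let $L=\sum_\eta\eta|\mathcal T_\eta|$, so that $\ln|\Sigma|\le L\le\Lambda^{O(1)}\ln|\Sigma|$. For each $i$, the numbers $c_{i\tau}^2$ are independent, lie in $[0,1]$, and have expected sum at most $\kappa^2ML\le L$. By a Chernoff bound and (3), with probability $0.99$ we have $\sum_\tau c_{i\tau}^2\le6L$ for all $i$.

We now represent these vectors approximately by members of $\mathcal G$. This is a simple case of the fact that a random polytope with vertices in the cube is large (Giannopoulos & Hartzoulaki, 2002). Set

$$w(i,g)=\frac1{M|\mathcal G|}\prod_\tau(1+c_{i\tau}g_\tau)\ge0 .$$

Over the choice of $\mathcal G$, the sums $M\sum_gw(i,g)g_\tau$ and $M\sum_gw(i,g)$ have means $c_{i\tau}$ and 1. Their variances are at most $\prod_\tau(1+c_{i\tau}^2)/|\mathcal G|\le e^{6L}/|\mathcal G|$. Take

$$|\mathcal G|=\lceil100M(|\mathcal T|+1)e^{6L}/\nu^2\rceil .$$

With probability $0.99$, all these sums are within $\nu$ of their means. Together with (3), this choice also gives the running time claimed in Theorem 5.

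The vector $w$ has total weight at most 5. By orthogonality, $M^{-1}\sum_ie_i(l)\langle e_i,v_\tau\rangle=v_\tau(l)$. So, for regular $\tau$, a copy test has value within $\nu$ of zero. By (8), a signal has value within $\nu$ of $\beta\kappa(p-\phi_{l\tau}(\sigma_l))$.

Define $f$ by sharing weight $1-\epsilon$ equally among the voters and giving each group the weights $\epsilon w/(5J)$. Share the weight of each coordinate equally among its $D$ classifiers, and split the remainder between the constants.

Condition on the component and the assigned vectors, and suppose that no irregular index is used. Put $T'=t^+-d\,\phi_{l\tau}(\sigma_l)$ if $p<1/(1+\epsilon)$, and $T'=t$ otherwise. Since $t=t^+-pd$, the choice of $\beta$ puts the mean margin within $\nu/2$ of $(1-\epsilon)T'$. Its variance is at most $1/D$. Hence $yf(x)\ge(1-\epsilon)T'-\nu$, except with probability

$$Je^{-\Lambda^2}+\frac{4}{D\nu^2}\le\frac{\epsilon}{4B}.$$

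Write $C'(v)=C((1-\epsilon)v-\nu)$. In the first case, Lemma 9 and (7) give $\Pr[\phi_{l\tau}(\sigma_l)=1]\le(1+\epsilon)p+2\eta_0$, so

$$\mathbf E\,C'(T')\le(1+\epsilon)\mathbf E\,C'(T)+\epsilon/4 .$$

In the second case, $C'(t)\le C'(t^-)\le(1+\epsilon)p\,C'(t^-)$, and the same bound holds. Averaging over components proves (a).

### 4.6. *Far instances*

Fix $f\in\operatorname{co}(H)$. For group $j$, sum the weights of $f$ within each coordinate to obtain a vector $w_j$, and let $\lambda_j$ be given by Lemma 10. Let $s_j$ be the Euclidean norm of the individual weights in the group, and put $L_j=\lambda_j+s_j$. Let $S_j$ be the contribution of the group to the margin.

Given its assigned vector, $S_j$ has variance between $3s_j^2/4$ and $s_j^2$, and fourth central moment $O(s_j^4)$. If the group receives a test, then $S_j$ is symmetric. Lemma 10 and the Paley–Zygmund inequality give an absolute constant $c_0>0$ with

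$$\Pr[|S_j|\ge c_0L_j]\ge c_0\delta^2. \tag{11}$$

If the group receives a signal, Lemma 10 and Chebyshev's inequality give

$$\Pr[S_j>L_j/\delta^4]\le\epsilon/10+\delta^8. \tag{12}$$

Let $j$ be the group that receives the signal, and let $Z=yf(x)-S_j$. Except with probability $\epsilon/10+1/J$, at least $\epsilon J/10$ other groups $j'$ have $L_{j'}\ge L_j$. Fix such a $j$. If $L_j=0$, then $Z=yf(x)$, so assume $L_j>0$.

By (11) and Chebyshev's inequality, $\Omega(\delta^2\epsilon J)$ of the other groups have $|S_{j'}|\ge c_0L_j$, except with probability $O(1/(\delta^2\epsilon J))$. Given their absolute values, their signs are independent and uniform.

We now use the inequality of Erdős (1945). A sum with independent uniform signs and at least $q$ coefficients of size at least $a$ lies in any given interval of length $a$ with probability $O(q^{-1/2})$. Hence $Z$ lies in any given interval of length $L_j/\delta^4$ with probability

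$$O\big(\delta^{-4}(\delta^2\epsilon J)^{-1/2}\big)=O(\Lambda^{-4}).$$

Combining this with (12), for any half-line unbounded below, the probability that it contains $Z$ but not $Z+S_j$ is at most $\epsilon/2$. Integrating over the level sets of $\ell$ gives

$$\mathbf E_P[\ell(yf(x))]\ge\mathbf E\,\ell(Z)-\epsilon/2 .$$

Finally, $Z$ is the weighted sum of the voters' signs plus a term coming from the constants and the tested groups. That term is symmetric, is independent of the component and the voters, and is bounded by the weight not given to voters. Conditioned on its absolute value, $Z$ therefore has exactly the distribution of a rounding of $t$. So $\mathbf E\,\ell(Z)\ge\inf_R\mathbf E\,\ell_R(t)$. This proves (b), and completes the proof of Theorem 5. $\square$

## 5. Results for particular cost functions

### 5.1. *Training error*

Let $\ell(t)=\mathbf 1[t\le0]$, and let $C\ge1$ on $[-1,0]$, as holds for the admissible cost functions of Mason et al. (2000). Definition 2 then reduces to a condition that can be read from the graph of $C$. For $r\le 1$, say that $C$ has *reach* $r$ if some line through $(0,1/2)$ lies below it on $[-r,r]$.

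**Corollary 11.** *If $C$ has reach $r$, then $(\ell,C)$ can be achieved in the time given by Theorem 3. If $C$ is continuous and $C+5\epsilon$ does not have reach $r$, then the conclusion of Theorem 4 holds.*

**Proof:** Suppose $C$ has reach $r$. Since $C\ge1$ on $[-1,0]$, we may steepen the line until it has the form $(1-t/\theta)/2$ with $0<\theta\le r$. Then $C(t)\ge(1-t/\theta)_+/2$ for all $t\ge-r$.

Round $f$ to $(f+u)/2$, with $u$ uniform on $[-\theta,\theta]$. This is the random threshold of Kalai et al. (2008), and it gives $\ell_\rho(t)=\min\{1,(1-t/\theta)_+/2\}$. An interval of length $r$ lies either in $[-r,1]$, where Jensen's inequality applies, or in $[-1,0]$, where $C\ge1$. So the pair is $r$-convex.

For the converse, we may again assume that $r$ is below a sufficiently large negative power of $\Lambda$. The convex envelope of $C+5\epsilon$ on $[-r,r]$ is less than $1/2$ at zero. So some rational two-point variable $T$ in this interval has mean zero and $\mathbf E\,C(T)<1/2-5\epsilon$.

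Apply Theorem 5 to $T/(1-\epsilon)$, with $3r$ in place of $r$ and $\nu$ small. A satisfiable instance gives a competitor of cost at most $1/2-3\epsilon$. By symmetry $\ell_R(0)\ge1/2$ for every rounding, so on a far instance every combination has error at least $1/2-\epsilon$. $\square$

Theorem 5 is uniform in its parameters, so for explicit families of cost functions it gives consequences for 3SAT. Call 3SAT *easy* if, for some $\delta>0$, it has a randomized algorithm with running time $2^{O(k^{1-\delta})}$ on $k$ clauses. The assumption that it is not easy is considerably weaker than the randomized Exponential Time Hypothesis.

**Corollary 12.** *Fix $a\in[0,1)$ and let $A=\lceil\theta^{-a}\rceil$. Given $H$, $S$ and a small $\theta$, consider the problem of finding $\hat f\in\operatorname{co}(H)$ with*

$$\Pr_S[y\hat f(x)\le0]\le A\min_{f\in\operatorname{co}(H)}\Pr_S[yf(x)\le\theta]+\epsilon .$$

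*It can be solved in time $|H|^{O((A\theta)^{-2}\log(1/(\theta\epsilon)))}\operatorname{poly}(m,|H|)$. Unless 3SAT is easy, it cannot be solved in time $(m|H|)^{(A\theta)^{-2+\delta}}$ for any fixed $\delta\in(0,1)$, even with $\epsilon=1/8$.*

**Proof:** The function $C=A\mathbf 1[t\le\theta]$ has reach $A\theta$, as the line $(1-t/\theta)/2$ shows. This gives the algorithm.

For the lower bound, let $T$ equal $2\theta-16A\theta$ with probability $1/(8A)$, and $2\theta$ otherwise. It has mean zero and diameter $r=16A\theta$. Apply Theorem 5 with a small constant accuracy and $\nu=\theta/2$. The optimal $C$-cost is below $1/4$ on satisfiable instances. On far instances every combination has error above $3/8$.

Start from Dinur's reduction, and choose $\theta$ so that $r$ lies between $k^{-1/6}$ and a constant multiple of it. Then $\Lambda=O(\log k)$. The assumed algorithm decides 3SAT in time

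$$\exp\big(kr^{\delta}\log^{O(1)}k\big)=\exp\big(k^{1-\delta/6+o(1)}\big).\qquad\square$$

Thus time $|H|^N$ improves on the ratio $1/\theta$ of the hinge loss by a factor of about $\sqrt N$, and by no more.

### 5.2. *The cost function of DOOM*

The cost function $C_\theta$ used in the experiments of Mason et al. (2000) interpolates linearly between the values $1.2$, $1.1$, $0.1$ and $0$ at the margins $-1$, $0$, $\theta$ and $1$. Let $\mathrm{OPT}$ be its smallest sample average over $\operatorname{co}(H)$, and take $\theta\le 1/2$.

**Corollary 13.** *The best single member of $H$ has cost at most $6\,\mathrm{OPT}$. For every fixed $\epsilon>0$, cost $\mathrm{OPT}+\epsilon$ can be attained in time $|H|^{\tilde O(\theta^{-2})}\operatorname{poly}(m,|H|)$. Unless 3SAT is easy, there is no $\delta\in(0,1)$ for which an algorithm, given $\theta$, attains cost $(6-\delta)\mathrm{OPT}+\delta/20$ in time $(m|H|)^{\theta^{-2+\delta}}$.*

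**Proof:** We have $C_\theta(t)\ge0.1(1-t)$. A single classifier drawn from $f$ has expected cost $0.6(1-t)$ on an example of margin $t$. This proves the first claim. The second follows from Theorem 3, because $C_\theta$ is $(1/\theta)$-Lipschitz.

For the third, observe that $C_\theta(t)+C_\theta(-t)\ge1.2$ for all $t$. Every rounding of margin zero therefore has cost at least $0.6$.

Let $T$ equal $2\theta-2\theta/\epsilon$ with probability $\epsilon$, and $2\theta$ otherwise. Apply Theorem 5 with $\ell=C_\theta/1.2$, $C=C_\theta$, $r=2\theta/\epsilon$ and $\nu=\theta/2$. Then $\mathrm{OPT}\le0.1+O(\epsilon)$ on satisfiable instances, and $\mathrm{OPT}\ge0.6-O(\epsilon)$ on far ones. For a small enough constant $\epsilon$, the assumed algorithm distinguishes the two cases. The running time is bounded as in Corollary 12. $\square$

## 6. Conclusions

We have characterized the guarantees that explicit optimization of margins can provide in a given time. In time about $|H|^N$, an algorithm can locate the margins of a competitor to within $1/\sqrt N$. It can therefore disregard any non-convexity of the cost function on larger scales. On smaller scales, it can do no better than convex relaxation followed by rounding, unless exhaustive search for constraint satisfaction can be substantially improved. The size of a random committee, which Mason et al. (2000) used to measure statistical complexity, thus also measures running time.

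These are worst-case statements, so they do not conflict with the good experimental behaviour of DOOM. They do show that an explanation of that behaviour must use properties of the data or of the base class.

Three questions remain. Our upper and lower bounds on the exponent differ by factors polynomial in $1/\epsilon$ and $\log(B/r)$, so the dependence on a vanishing accuracy is not settled. The lower bound uses nonnegative weights, and the hard base class is not closed under negation, so we have not shown the same exponent for signed weights. Finally, algorithms that may output something other than a voting classifier lie outside our theorems, and it would be interesting to find the analogue of Definition 2 for them.

## References

Arora, S., Babai, L., Stern, J., & Sweedyk, Z. (1997). The hardness of approximate optima in lattices, codes, and systems of linear equations. *Journal of Computer and System Sciences*, *54*(2), 317–331.

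Arora, S., Karger, D., & Karpinski, M. (1999). Polynomial time approximation schemes for dense instances of NP-hard problems. *Journal of Computer and System Sciences*, *58*(1), 193–210.

Barman, S. (2015). Approximating Nash equilibria and dense bipartite subgraphs via an approximate version of Carathéodory's theorem. *Proceedings of the 47th ACM Symposium on Theory of Computing*.

Ben-David, S., Loker, D., Srebro, N., & Sridharan, K. (2012). Minimizing the misclassification error rate using a surrogate convex loss. *Proceedings of the 29th International Conference on Machine Learning*. arXiv:1206.6442.

Ben-David, S. & Simon, H. U. (2000). Efficient learning of linear perceptrons. *Advances in Neural Information Processing Systems*, *13*.

Ben-Sasson, E. & Sudan, M. (2006). Robust locally testable codes and products of codes. *Random Structures & Algorithms*, *28*(4), 387–402.

Birnbaum, A. & Shalev-Shwartz, S. (2012). Learning halfspaces with the zero-one loss: time-accuracy tradeoffs. *Advances in Neural Information Processing Systems*, *25*.

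Diakonikolas, I., Kane, D. M., & Manurangsi, P. (2019). Nearly tight bounds for robust proper learning of halfspaces with a margin. *Advances in Neural Information Processing Systems*, *32*. arXiv:1908.11335.

Diakonikolas, I., Kane, D. M., & Manurangsi, P. (2020). The complexity of adversarially robust proper learning of halfspaces with agnostic noise. *Advances in Neural Information Processing Systems*, *33*. arXiv:2007.15220.

Dinur, I. (2007). The PCP theorem by gap amplification. *Journal of the ACM*, *54*(3), Article 12.

Erdős, P. (1945). On a lemma of Littlewood and Offord. *Bulletin of the American Mathematical Society*, *51*, 898–902.

Giannopoulos, A. & Hartzoulaki, M. (2002). Random spaces generated by vertices of the cube. *Discrete & Computational Geometry*, *28*, 255–273.

Guruswami, V. & Raghavendra, P. (2009). Hardness of learning halfspaces with noise. *SIAM Journal on Computing*, *39*(2), 742–765.

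Guruswami, V., Umans, C., & Vadhan, S. (2009). Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes. *Journal of the ACM*, *56*(4), Article 20.

Kalai, A. T., Klivans, A. R., Mansour, Y., & Servedio, R. A. (2008). Agnostically learning halfspaces. *SIAM Journal on Computing*, *37*(6), 1777–1805.

Larsen, K. G. & Schalburg, N. (2025). Tight margin-based generalization bounds for voting classifiers over finite hypothesis sets. arXiv:2511.20407.

Long, P. M. & Servedio, R. A. (2010). Random classification noise defeats all convex potential boosters. *Machine Learning*, *78*(3), 287–304.

Mason, L., Bartlett, P. L., & Baxter, J. (2000). Improved generalization through explicit optimization of margins. *Machine Learning*, *38*, 243–255.

Raghavendra, P. (2008). Optimal algorithms and inapproximability results for every CSP? *Proceedings of the 40th ACM Symposium on Theory of Computing* (pp. 245–254).

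Schapire, R. E., Freund, Y., Bartlett, P. L., & Lee, W. S. (1998). Boosting the margin: a new explanation for the effectiveness of voting methods. *Annals of Statistics*, *26*(5), 1651–1686.
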